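# The classical curse of quantum data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of examples needed to learn quantum dynamics depends strongly on the distribution of input states. We identify the responsible property for every such distribution. Let $\Gamma$ be the least number such that identical measurements on two copies of a data state never agree on $b$ random bits with probability above $2^{1-b/\Gamma}$. Let $R$ be the least exponent such that $\epsilon^{-R}$ examples suffice to learn any dynamics to every error $\epsilon$. On $N$ qubits we prove $\Gamma/6\le R\le C\,\Gamma\log(2+N/\Gamma)$, and both sides are attained up to constants. In particular, exponentially many examples are needed at constant error exactly when the data carry an extensive classical variable that can be read with constant probability. For data with uncorrelated Pauli coefficients, stabilizer measurements suffice to read it. This follows from a sharp inverse theorem for the number of large Pauli expectation values of an arbitrary state.

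## I. Introduction

A central task in quantum machine learning (QML) is to predict the outcome of an unknown quantum process on input states drawn from some distribution. The distribution can matter as much as the model. Zhang *et al.* [1] proved that kernel methods and frozen-kernel quantum neural networks (QNNs) barely improve their test loss on 2-design inputs. As a remedy they proposed data whose Pauli coefficients are uncorrelated but have unequal variances. They left generalization outside 2-designs as an open problem.

Positive results are known for special distributions. Huang, Chen and Preskill [2] learn any $N$-qubit process from $N^{O(\log(1/\epsilon))}$ examples when the inputs are invariant under single-qubit Clifford gates. Chen *et al.* [3] obtain the same bound for product distributions on qubits, provided these are not essentially classical, and ask what happens beyond them. Later work keeps locally flat inputs [4], restricts the dynamics [5], or places a prior on it [6]. General bounds based on Rényi mutual information [7] take the same value on random product states and on random computational basis states, although the former are easy and the latter exponentially hard. This leaves a basic question: which property of quantum data decides how many examples are needed?

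In this paper we show that the deciding property is the amount of classical information that can be read reproducibly from the data. A classical register hidden in the input clearly makes learning hard, since the process may apply an arbitrary Boolean function to it. We prove the converse, with no assumption of locality, symmetry or product structure. For the data proposed in Ref. [1] we prove more: the register can be exposed by a Clifford circuit. Without it, QNNs of every depth are close to linear models in one short list of Pauli expectation values. This is a rigorous counterpart, on the side of the data, of the observation that models which avoid concentration tend to live in small operator subspaces [8].

## II. Theoretical results

### A. Background of learning from quantum data

Logarithms and entropies are in base 2, and $C,c$ denote positive absolute constants. An *ensemble* $\mu$ is a probability measure on $N$-qubit density matrices, with mean $\bar\rho$. A *target* is a function
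$$f_O(\rho)=\mathrm{Tr}[O\rho],\qquad O=O^\dagger,\quad \|O\|\le1 .$$
This covers every channel followed by an observable of norm at most one. Conversely, every target is realized by a unitary with one ancilla, followed by a Pauli measurement.

The training set $\mathcal A=\{(\rho_a,y_a)\}$ consists of independent states $\rho_a\sim\mu$ and single-shot labels $y_a=\pm1$ of mean $f_O(\rho_a)$. A learner knows $\mu$, receives classical descriptions of the states, and is otherwise unrestricted. Its prediction $z$ has test loss
$$\mathcal L=\mathbb E_{\rho\sim\mu}\,(z(\rho)-f_O(\rho))^2 .$$
Let $n_\mu(\epsilon)\ge1$ be the least $|\mathcal A|$ for which some learner has $\mathbb E\mathcal L\le\epsilon$ on every target. The *learning exponent* is
$$R(\mu)=\max\Big\{1,\ \sup_{0<\epsilon\le1/2}\frac{\log n_\mu(\epsilon)}{\log(1/\epsilon)}\Big\}.$$
Throughout, $0<\epsilon\le1/2$ and
$$\ell=\log(1/\epsilon),\qquad \Phi(x)=x\log(2+N/x).$$
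The function $\Phi$ is increasing, and $\Phi(tx)\le t\Phi(x)$ for $t\ge1$.

### B. Generalization error with arbitrary quantum data

Draw $\rho\sim\mu$ and apply a measurement $M=\{M_j\}$, with finitely many outcomes, separately to two copies. The min-entropy of one outcome and the probability that the two outcomes agree are
$$b(M)=-\log\max_j\mathrm{Tr}[M_j\bar\rho],\qquad p(M)=\mathbb E\sum_j\mathrm{Tr}[M_j\rho]^2 .$$
This is a quantum version of the agreement problem of Bogdanov and Mossel [9]. We define the *classical content* of the data by
$$\Gamma(\mu)=\sup_M\frac{b(M)}{\log(2/p(M))},\qquad\text{so that}\qquad p(M)\le 2^{1-b(M)/\Gamma}. \tag{1}$$

Tossing coins shows that $\Gamma\ge1$. From $\mathrm{Tr}[M_j\rho]\le\mathrm{Tr}M_j$ we get
$$p(M)\le2^{N-b(M)},\tag{2}$$
so $\Gamma\le N$. Uniformly random basis states have $\Gamma=N$. Passing the data through a channel cannot increase $\Gamma$, because measurements can be pulled back through it.

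Any reproducible outcome obstructs learning.

**Theorem 1.** *For every ensemble, measurement $M$ and learner, even one given the exact labels $f_O(\rho_a)$, there is a target with*
$$\mathbb E\mathcal L\ \ge\ \pi^{-2}\big(p(M)-|\mathcal A|\,2^{-b(M)}\big).$$

Our first main result says that nothing else does.

**Theorem 2.** *For every ensemble and every $\epsilon$ there is a space $F\subseteq L_2(\mu)$ with*
$$\dim F\le 2^{C\Phi(\Gamma\ell)}$$
*such that every target is within squared distance $\epsilon$ of $F$. A linear estimator with values in $F$ achieves $\mathbb E\mathcal L\le\epsilon+\dim F/|\mathcal A|$. Consequently $\log n_\mu(\epsilon)\le C\Phi(\Gamma\ell)$.*

**Corollary 1.** *Every ensemble satisfies*
$$\Gamma/6\ \le\ R\ \le\ C\,\Gamma\log(2+N/\Gamma).\tag{3}$$
*A sequence of ensembles has $n_\mu(\epsilon)=2^{\Omega(N)}$ for some fixed $\epsilon$ if and only if it admits measurements with $b=\Omega(N)$ and $p=\Omega(1)$.*

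Thus the sample bound $N^{O(\log(1/\epsilon))}$ of Refs. [2, 3] holds for every ensemble with $\Gamma=O(1)$, however entangled or correlated. The exponent $R$ is polylogarithmic in $N$ exactly when $\Gamma$ is.

The proofs are in Appendix B. They use the pretty good measurement to turn the ensemble into a Markov chain, with a Cauchy–Schwarz estimate in the manner of Barnum and Knill [10]. The link between large eigenvalues and poorly expanding small sets is due to Arora, Barak and Steurer [11], and the iteration over scales is the spectral-profile method [12]. The additional step is that Eq. (1) bounds the total mass of the poorly expanding sets at all scales, so that they can be discarded together.

### C. Pauli spectrum of quantum data

The measurement in Corollary 1 may be very complicated. For the data of Ref. [1] it can be taken to be simple.

Index the Hermitian Pauli strings $P_v$ by $v\in\mathbb F_2^{2N}$, and set
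$$r_v(\rho)=\mathrm{Tr}[P_v\rho],\qquad \alpha_v=\mathbb E\,r_v^2 .$$
We call $\mu$ *Pauli-uncorrelated* if $\mathbb E\,r_ur_v=0$ for all $u\ne v$. This is the condition in Proposition 1 of Ref. [1]. It holds for every ensemble invariant under Pauli conjugation.

For a subspace $W\subseteq\mathbb F_2^{2N}$ put
$$p_W=2^{-\dim W}\sum_{v\in W}\alpha_v .$$
Call $W$ *isotropic* if its Pauli strings commute. In that case Parseval's identity shows that $p_W$ is the agreement probability of the syndrome measurement of $W$. Define
$$\Gamma_{\rm st}=\max\Big\{1,\ \max_{W\text{ isotropic}}\frac{\dim W}{\log(2/p_W)}\Big\}.$$
Pauli-uncorrelated data have $\bar\rho=I/2^N$. Their syndromes are therefore uniform, and $\Gamma_{\rm st}\le\Gamma$.

Our second main result limits how many Pauli variances can be large.

**Theorem 3.** *Every ensemble, and in particular every single state, satisfies*
$$\log\#\{v:\alpha_v\ge\epsilon\}\ \le\ C\,\Phi(\Gamma_{\rm st}\,\ell).$$

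**Corollary 2.** *For Pauli-uncorrelated data, Theorem 2 and Corollary 1 hold with $\Gamma_{\rm st}$ in place of $\Gamma$ and with syndrome measurements in place of general ones. One may take $F=\mathrm{span}\{r_v:\alpha_v\ge\epsilon\}$.*

**Corollary 3.** *For every $\eta>0$ there is $\eta'>0$ with the following property for $N>\ell/\eta'$. If a state $\rho$ has at least $2^{\eta N}$ Pauli strings with $r_v(\rho)^2\ge\epsilon$, then some stabilizer code with at least $\eta'N/\ell$ independent generators has a projector $\Pi$ with $\mathrm{Tr}[\Pi\rho]\ge\epsilon^{1/\eta'}$.*

The inverse theorems behind tolerant stabilizer testing [13] start from $2^N/K$ large Pauli coefficients and give stabilizer fidelity $(\epsilon/K)^{O(1)}$. For $\eta<1$ this is exponentially small, whereas Corollary 3 gives constant overlap with a code. Theorem 3 remains informative all the way down to polynomially many coefficients.

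The proof, in Appendix C, rests on the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [14]. From it we derive a bound on return probabilities of random walks on $\mathbb F_2^n$ (Lemma S4). We apply that bound alternately to a space of Pauli labels and to its dual. Lemma S4 is only a tool here. Its closest relatives are the work on approximate duality [15] and the rapid-mixing theorem recently used to obtain polynomial bounds for that problem [16].

### D. Consequences for QNNs

Consider $z_a(\boldsymbol\theta)=\mathrm{Tr}[OV(\boldsymbol\theta)\rho_aV(\boldsymbol\theta)^\dagger]$ with $\|O\|\le1$. The circuit $V$ consists of fixed gates and $D$ rotations $e^{-iH_d\theta_d/2}$ with $\|H_d\|\le1$. By Theorem 2, one space $F$ approximates this function for every architecture and at every stage of training.

The same space limits the quantum neural tangent kernel $K=J^TJ/D$, where $J_{da}=\partial z_a/\partial\theta_d$. Its least eigenvalue sets the convergence rates in Ref. [1].

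**Corollary 4.** *If the circuit and parameters are independent of the training set and $|\mathcal A|\ge2^{1+C\Phi(\Gamma\ell)}$, then $\mathbb E\,\lambda_{\min}[K]\le2\epsilon$. For Pauli-uncorrelated data, $\Gamma$ may be replaced by $\Gamma_{\rm st}$.*

No design of data with $\Gamma=O(1)$ can therefore keep this eigenvalue bounded away from zero on superpolynomially large datasets.

## III. Analytical examples

### A. Random states and independent sources

For a 2-design, $\mathbb E\,\mathrm{Tr}[M_j\rho]^2\le2\,\mathrm{Tr}[M_j\bar\rho]^2$, so $\Gamma=1$. This agrees with Ref. [1]: the labels have exponentially small variance, and the difficulty found there occurs at exponentially small $\epsilon$.

Next fix an ensemble $\mu_1$ of pure or mixed states of any finite dimension. Call it *reducible* if $\mathrm{Tr}[\Pi\sigma]$, for $\sigma\sim\mu_1$, is a non-constant $\{0,1\}$-valued random variable for some projector $\Pi$.

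**Proposition 1.** *Let $\sigma_1,\dots,\sigma_s\sim\mu_1$ be independent. If $\mu_1$ is reducible, then the ensemble $\sigma_1\otimes\dots\otimes\sigma_s$ needs $2^{\Omega(s)}$ examples at constant error. Otherwise, for every $s$ and every channel $\Lambda$ with $N$ output qubits, the ensemble $\Lambda(\sigma_1\otimes\dots\otimes\sigma_s)$ has $\Gamma=O(1)$ and $n_\mu(\epsilon)\le(N+2)^{O(\ell)}$. The constants depend only on $\mu_1$.*

This settles the sample complexity of the qudit case raised in Ref. [3]. The bound is independent of the number $s$ of sources, which may be exponential in $N$.

### B. Sharpness of the bounds

Take $g$ uniformly random classical bits, padded with $|0\rangle$. Then $\Gamma=g$ and $R=\Theta(g)$, which attains the left side of Eq. (3). Noisy bits attain the right side.

**Proposition 2.** *For an integer $1\le g\le N$, let $\rho=\bigotimes_{i=1}^N\frac12(I+2^{-1/(2g)}x_iZ)$ with independent uniform signs $x_i$. Then $g/2\le\Gamma_{\rm st}\le\Gamma\le4g$. If $\epsilon\le10^{-4}$ and $g\ell\le N$, both $\log n_\mu(\epsilon)$ and $\log\#\{v:\alpha_v\ge\epsilon\}$ are at least $c\,\Phi(g\ell)$.*

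*For the qubit embedding of uniform vectors studied in Ref. [1], $\log n_\mu(\epsilon)=\Theta(\Phi(\ell))$ whenever $2^{-N}\le\epsilon\le10^{-4}$.*

The exponents in Theorems 2 and 3 are therefore optimal jointly in $N$, $\Gamma$ and $\epsilon$ throughout this range. Both propositions are proved in Appendix D.

## IV. Discussion

Up to a necessary logarithm, the learning exponent of any quantum ensemble equals its classical content. For Pauli-uncorrelated data, a Clifford circuit exposes that content. Designing data to avoid concentration thus has a limit: at any fixed threshold, a superpolynomial number of large Pauli variances forces $\Gamma_{\rm st}$ to diverge.

Three limitations should be noted. First, the results concern sample complexity for a known ensemble. In the Pauli-uncorrelated case training takes time polynomial in $N$, $\dim F$ and $1/\epsilon$ once the large variances and their features are available, but we give no efficient way to find them. Second, Eq. (3) characterizes the exponent over all accuracies, and not $n_\mu(\epsilon)$ at each separate $\epsilon$. Third, the constant in Theorem 3 is very large. It remains open whether $\Gamma\le C\,\Gamma_{\rm st}$ holds for Pauli-uncorrelated data without the logarithm.

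---

# Supplemental Material

## Appendix A. Technical lemmas

### 1. A lemma about the pretty good measurement

Almost every $\rho$ is supported on the support of $\bar\rho$, and inverses are taken there. Functions are real, and inner products and norms of functions refer to $\mu$. Define
$$\kappa(\rho,\rho')=\mathrm{Tr}[\bar\rho^{-1/2}\rho\,\bar\rho^{-1/2}\rho'],\qquad (Tg)(\rho)=\mathbb E_{\rho'}\,\kappa(\rho,\rho')g(\rho').$$

**Lemma S1.**

1. *The kernel $\kappa$ is bounded, nonnegative, symmetric and positive semidefinite. The operator $T$ has finite rank, $T1=1$, and $0\preceq T\preceq1$. Moreover $\mathbb E\,\kappa(\rho,\rho)\le2^N$.*
2. *For Hermitian $O$ and $g\in L_2(\mu)$, we have $\langle g,f_O\rangle^2\le\mathrm{Tr}[O^2\bar\rho]\,\langle g,Tg\rangle$.*
3. *If $S_1,S_2,\dots$ are disjoint sets of measure at most $2^{-b}$, then $\sum_j\|T1_{S_j}\|_2^2\le2^{1-b/\Gamma}$.*

*Proof.* (1) The kernel is the trace of a product of two positive matrices. It is also the Gram kernel of the matrices $\bar\rho^{-1/4}\rho\bar\rho^{-1/4}$. Averaging over $\rho'$ gives $T1=1$, so $T$ is a symmetric Markov operator and hence a contraction. Finally, $\kappa(\rho,\rho)\le\mathrm{Tr}[\bar\rho^{-1}\rho]$, whose mean is the rank of $\bar\rho$.

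(2) Put $\rho_g=\mathbb E[g(\rho)\rho]$. By Cauchy–Schwarz,
$$|\langle g,f_O\rangle|=|\mathrm{Tr}[O\rho_g]|\le\|\bar\rho^{1/4}O\bar\rho^{1/4}\|_F\;\|\bar\rho^{-1/4}\rho_g\bar\rho^{-1/4}\|_F .$$
The square of the second factor is $\langle g,Tg\rangle$. The square of the first is $\mathrm{Tr}[(O\bar\rho^{1/2})^2]\le\|O\bar\rho^{1/2}\|_F^2=\mathrm{Tr}[O^2\bar\rho]$.

(3) It suffices to treat finitely many sets. The operators $M_j=\bar\rho^{-1/2}\,\mathbb E[1_{S_j}\rho]\,\bar\rho^{-1/2}$ are positive and satisfy
$$\sum_jM_j\preceq I,\qquad \mathrm{Tr}[M_j\bar\rho]=\mu(S_j),\qquad \mathrm{Tr}[M_j\rho]=T1_{S_j}(\rho).$$
Complete them to a measurement by splitting $I-\sum_jM_j$ into $\lceil2^b\rceil$ equal parts. Then $b(M)\ge b$, and Eq. (1) gives the claim. ∎

### 2. Lemmas about entropy on binary vector spaces

For random variables on a finite $\mathbb F_2$-vector space, the Ruzsa distance is
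$$d[X;Y]=H(\tilde X+\tilde Y)-\tfrac12H(X)-\tfrac12H(Y),$$
where $\tilde X,\tilde Y$ are independent copies. We use two published facts. Below, $U_Q$ is uniform on the subspace $Q$.

**Lemma S2** (Theorem 1.8 and Lemma A.2 of Ref. [14]).

1. *For every $X$ there is a subspace $Q$ with $2\,d[X;U_Q]\le11\,d[X;X]$.*
2. *For any pair $(X,X')$, with $Z=X+X'$,*
$$\sum_z\Pr[Z=z]\;d[(X|Z=z);(X'|Z=z)]\le3I(X;X')+2H(Z)-H(X)-H(X').$$

We have $2d[X;U_Q]=2H(X\bmod Q)+\dim Q-H(X)$ and $H(X)\le H(X\bmod Q)+\dim Q$. The subspace in part 1 therefore satisfies
$$H(X\bmod Q)\le11\,d[X;X],\qquad \dim Q\le H(X)+11\,d[X;X].\tag{A1}$$

**Lemma S3.** *Let $A$ be a random subspace of a finite $\mathbb F_2$-vector space, and let $S$ be uniform on $A$ given $A$. There is a random subspace $V$, jointly distributed with $A$, such that $A\subseteq V$ almost surely and*
$$\mathbb E\dim V\le1.05\,H(S),\qquad H(V)\le1399\,H(S).$$

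*Proof.* A *fresh sample* means a uniform element of $A$, independent of all earlier samples given $A$. We construct finite-valued variables $Z_i$ from samples, and increasing subspaces $V_i$ determined by $Z_i$. Start with $Z_0$ constant and $V_0=0$. Put $h_i=H(S\bmod V_i\,|\,Z_i)$ for a fresh $S$, and fix $L=33\cdot41$.

*One step.* Draw fresh samples and let $X_1,X_2,\dots$ be their images modulo $V_i$. By exchangeability, the numbers
$$g_j=H(X_{j+1}\,|\,Z_i,X_1,\dots,X_j)$$
are nonincreasing, and $g_0=h_i$. Hence some $j<L$ has $g_j-g_{j+1}\le h_i/L$. With $Y=(Z_i,X_1,\dots,X_j)$, $X=X_{j+2}$ and $X'=X_{j+1}$, this says
$$I(X;X'|Y)\le h_i/L .$$

Given $A$ and $Y$, the variables $X,X'$ are independent and uniform on the group $(A+V_i)/V_i$. Therefore, given $Y$ alone, $(X,X')$ and $(X,X+X')$ have the same law, and $X$, $X'$, $X+X'$ have equal entropies.

Apply Lemma S2(2) for each value of $Y$. Given $X+X'=z$, the variable $X'$ is a translate of $X$, and $X$ has the same law as it has given $X'=z$. Set $Z_{i+1}=(Y,X')$, and write $X^{(z)}$ for $X$ conditioned on $Z_{i+1}=z$. We obtain
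$$\mathbb E_z\,d[X^{(z)};X^{(z)}]\le3h_i/L .$$
Apply Eq. (A1) to each $X^{(z)}$ in the quotient by $V_i$, and let $V_{i+1}$ be the preimage of the resulting subspace. Since $X$ is the image of a fresh sample and $H(X|Z_{i+1})\le h_i$,
$$h_{i+1}\le\frac{h_i}{41},\qquad \mathbb E\dim(V_{i+1}/V_i)\le\frac{42}{41}h_i,\qquad H(Z_{i+1}|Z_i)\le Lh_i .$$

*The limit.* We have $\sum_ih_i\le\frac{41}{40}H(S)$. Hence, for all $i$, $\mathbb E\dim V_i\le1.05H(S)$ and $H(V_i)\le H(Z_i)\le1399H(S)$. The chain $V_i$ stabilizes at some $V$. Both bounds pass to $V$ because there are finitely many subspaces. Finally,
$$\Pr[A\not\subseteq V_i]\le\mathbb E\dim\big((A+V_i)/V_i\big)=H(S\bmod V_i\,|\,Z_i,A)\le h_i\to0 .\qquad∎$$

**Lemma S4.** *Let $\beta$ be a distribution on a finite $\mathbb F_2$-vector space whose $m$-fold convolution satisfies $\beta^{*m}(0)\ge2^{-h}$. With $c_0=1/28000$, there is a subspace $V$ such that*
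$$\dim V+c_0\,m\log\frac1{\beta(V)}\ \le\ 1.1\,\big(h+\log(m+1)\big).$$

*Proof.* Let $\mathbf x=(x_1,\dots,x_m)$ have law $\beta^{\otimes m}$ conditioned on $\sum_ix_i=0$. This law is exchangeable, and its relative entropy satisfies $D(\mathbf x\|\beta^{\otimes m})\le h$.

Let $A$ be the span of the $x_i$. For an independent uniform subset $J\subseteq[m]$, the sum $S=\sum_{i\in J}x_i$ is uniform on $A$. For fixed $J$, this sum is a function of $\mathbf x_J$. It is also a function of $\mathbf x_{J^c}$, since the total is zero. Its entropy is thus at most
$$I(\mathbf x_J;\mathbf x_{J^c})\le D(\mathbf x\|\beta^{\otimes m})\le h .$$
Its law depends only on $|J|$, so $H(S)\le h':=h+\log(m+1)$.

Take $V$ from Lemma S3. Given $V$, the vector $\mathbf x$ lies in $V^m$, so its conditional law has relative entropy at least $m\log(1/\beta(V))$ from $\beta^{\otimes m}$. Averaging gives
$$m\,\mathbb E\log\frac1{\beta(V)}\le D(\mathbf x\|\beta^{\otimes m})+I(\mathbf x;V)\le1400\,h'.$$
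The left side of the claimed inequality therefore has mean at most $1.05h'+0.05h'$, and some value of $V$ satisfies it. ∎

## Appendix B. Generalization error with arbitrary quantum data

### 1. Proof of Theorem 1

We use the argument behind the van Trees inequality [17]. Let $O=\sum_j\theta_jM_j$, where the $\theta_j$ are independent with density $\cos^2(\pi\theta/2)$ on $[-1,1]$. Then $\|O\|\le1$. The negative logarithmic derivatives $\zeta_j=\pi\tan(\pi\theta_j/2)$ are independent, with mean zero and variance $\pi^2$.

Fix the training states and the learner's randomness. The exact labels are $|\mathcal A|$ linear functions of $\theta$. Let $\Pi$ project orthogonally onto their common kernel. For a test state put $u=(\mathrm{Tr}[M_j\rho])_j$ and $v=\Pi u$.

The prediction $z(\rho)$ is constant along lines parallel to $v$. Integration by parts on these lines gives
$$\mathbb E_\theta\big[(u\cdot\theta-z(\rho))\,(v\cdot\zeta)\big]=u\cdot v=\|v\|^2 .$$
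By Cauchy–Schwarz, the mean squared error at $\rho$ is at least $\|\Pi u\|^2/\pi^2$.

The matrix $\Sigma=\mathbb E\,uu^T$ has trace $p(M)$. Its entries are nonnegative and its row sums are $\mathrm{Tr}[M_j\bar\rho]$, so $\|\Sigma\|\le2^{-b(M)}$. Thus
$$\mathbb E_\rho\|\Pi u\|^2=\mathrm{Tr}[\Pi\Sigma]\ge p(M)-|\mathcal A|\,2^{-b(M)} .$$
Some $\theta$ has at least the average loss. Single-shot labels can be simulated from exact ones, so they are covered too. ∎

### 2. Proof of Theorem 2

Put $i_0=\lceil\ell\rceil+8\ge9$ and $u_*=8\Gamma i_0$.

*Step 1: discard the clusters.* For an integer $i\ge i_0$, call a measurable set $S$ an *$i$-cluster* if
$$\mu(S)\le2^{-4\Gamma i}\quad\text{and}\quad\langle1_S,T1_S\rangle>2^{-i}\mu(S).$$
For each $i$ choose a maximal family of disjoint $i$-clusters. It is countable because clusters have positive measure. By Cauchy–Schwarz, an $i$-cluster has $\|T1_S\|_2^2\ge4^{-i}\mu(S)$. By Lemma S1(3), the family has total measure at most $4^i\,2^{1-4i}=2\cdot4^{-i}$.

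Remove all these families. Also remove the states with $\kappa(\rho,\rho)>2^{N+2i_0}$, which have measure at most $4^{-i_0}$ by Markov's inequality. The remaining set $\Omega$ satisfies
$$\mu(\Omega^c)\le4^{1-i_0}\le\epsilon/2 .$$
By maximality, $\Omega$ contains no $i$-cluster for any $i\ge i_0$.

*Step 2: contraction on $\Omega$.* Let $f\ge0$ be supported on $\Omega$, with $\|f\|_1\le1$ and $\|f\|_2^2=2^u$ for some $u\ge u_*$. We claim that
$$\langle f,Tf\rangle\le2^{u(1-1/(32\Gamma))}.\tag{B1}$$

Put $i=\lfloor u/(8\Gamma)\rfloor\ge i_0$, $f_1=f\,1_{\{f>2^{u/2}\}}$ and $f_2=f-f_1$. Then $\|f_2\|_2^2\le2^{u/2}\le2^{u-4i}$. The support of $f_1$ has measure at most $2^{-u/2}\le2^{-4\Gamma i}$, and none of its subsets is an $i$-cluster.

Draw $(\rho,\rho')$ with density $\kappa$ relative to $\mu\otimes\mu$. Let $m_-$ and $m_+$ be the smaller and the larger of $f_1(\rho)$ and $f_1(\rho')$. Then
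$$\mathbb E\,m_-^2=\int_0^\infty\langle1_{\{f_1^2>s\}},T1_{\{f_1^2>s\}}\rangle\,ds\le2^{u-i},\qquad \mathbb E\,m_+^2\le2^{u+1}.$$
Hence $\langle f_1,Tf_1\rangle=\mathbb E\,m_-m_+\le2^{u+(1-i)/2}$. Since $0\preceq T\preceq1$,
$$\langle f,Tf\rangle\le2\langle f_1,Tf_1\rangle+2\|f_2\|_2^2\le2^{u+2-i/2}.$$
For $i\ge9$ we have $i/2-2\ge(i+1)/4\ge u/(32\Gamma)$. This proves Eq. (B1).

*Step 3: count eigenvalues.* Let $T_\Omega=1_\Omega T1_\Omega$. It preserves nonnegativity and contracts both $L_1$ and $L_2$. It also satisfies $\|T_\Omega f\|_2^2\le\langle f,Tf\rangle$ for $f$ supported on $\Omega$.

For $\rho\in\Omega$ put $k_\rho=1_\Omega\,\kappa(\rho,\cdot)$. Then $\|k_\rho\|_1\le1$. Positive semidefiniteness gives $k_\rho\le2^{N+2i_0}$, so
$$\log\|k_\rho\|_2^2\le N+2i_0\le u_*\Big(1+\frac N{\Gamma\ell}\Big).$$
By Eq. (B1), each application of $T_\Omega$ multiplies this logarithm by at most $1-1/(32\Gamma)$ until it falls below $u_*$. Thus $\|T_\Omega^tk_\rho\|_2^2\le2^{u_*}$ for
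$$t=\Big\lceil32\Gamma\ln\Big(1+\frac N{\Gamma\ell}\Big)\Big\rceil .$$
It follows that
$$\mathrm{Tr}\,T_\Omega^{2t+2}=\int_\Omega\|T_\Omega^tk_\rho\|_2^2\,d\mu(\rho)\le2^{u_*}.$$
Let $F$ be spanned by the eigenfunctions of $T_\Omega$ with eigenvalue above $\epsilon/2$. Then
$$\dim F\le2^{u_*}(2/\epsilon)^{2t+2}\le2^{C\Phi(\Gamma\ell)} .$$

*Step 4: approximate and estimate.* Let $g$ be the component of $1_\Omega f_O$ orthogonal to $F$. It is supported on $\Omega$, so Lemma S1(2) gives
$$\|g\|_2^4=\langle g,f_O\rangle^2\le\langle g,T_\Omega g\rangle\le\tfrac\epsilon2\|g\|_2^2 .$$
The squared distance from $f_O$ to $F$ is at most $\|g\|_2^2+\mu(\Omega^c)\le\epsilon$.

For an orthonormal basis $\{\phi_j\}$ of $F$, output
$$z=\sum_j\Big(\frac1{|\mathcal A|}\sum_ay_a\phi_j(\rho_a)\Big)\phi_j .\tag{B2}$$
Each coefficient is an unbiased estimate of $\langle f_O,\phi_j\rangle$, with variance at most $1/|\mathcal A|$. So $\mathbb E\mathcal L\le\epsilon+\dim F/|\mathcal A|$. Applying this with $\epsilon/2$ bounds $n_\mu(\epsilon)$. ∎

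### 3. Proofs of Corollaries 1 and 4

The upper bound in Eq. (3) follows from $\Phi(\Gamma\ell)\le\ell\,\Phi(\Gamma)$. For the lower bound fix $M$ and put $x=\log(2/p)\ge1$. Since $\pi^2/20<1/2$, Theorem 1 gives $n_\mu(p/20)\ge p\,2^{b-1}$. Hence
$$b-x\le R\,(x+\log10)\le5Rx ,$$
and $\Gamma\le5R+1\le6R$.

Measurements with $b=\Omega(N)$ and $p=\Omega(1)$ force exponential sample size by Theorem 1. Conversely, suppose that $n_\mu(\epsilon)=2^{\Omega(N)}$ at fixed $\epsilon$. Theorem 2 gives $\Gamma=\Omega(N)$, so some measurement has $b\ge\eta N\log(2/p)$ with $\eta>0$ fixed. Then $b\ge\eta N$, and Eq. (2) gives $(\eta N-1)\log(2/p)\le N$. So $p=\Omega(1)$. This proves Corollary 1.

For Corollary 4, write $J_{da}=f_{O_d}(\rho_a)$. Here $O_d$ is $i/2$ times a commutator of two Hermitian operators of norm at most one, so $\|O_d\|\le1$. Projecting each $f_{O_d}$ onto $F$ gives a matrix $J'$ of rank at most $|\mathcal A|/2$ with $\mathbb E\|J-J'\|_F^2\le\epsilon D|\mathcal A|$. The kernel of $J'$ has dimension at least $|\mathcal A|/2$, so
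$$\tfrac12|\mathcal A|\,\lambda_{\min}[K]\le\|J-J'\|_F^2/D .$$
Take expectations. For Pauli-uncorrelated data use the space $F$ of Corollary 2. ∎

## Appendix C. Spectral analysis of Pauli variances

### 1. Proof of Theorem 3

In this proof $\Gamma$ stands for $\Gamma_{\rm st}$. Let $[u,v]$ be the symplectic form, so that $P_uP_v=(-1)^{[u,v]}P_vP_u$.

*Step 1: the variances are Fourier coefficients of a distribution.* Define
$$\nu(u)=2^{-N}\,\mathbb E\,\mathrm{Tr}[\rho P_u\rho P_u]=4^{-N}\sum_v(-1)^{[u,v]}\alpha_v .$$
The first expression shows that $\nu\ge0$. The second shows that $\sum_u\nu(u)(-1)^{[u,v]}=\alpha_v$. As $\alpha_0=1$, $\nu$ is a probability distribution, and
$$p_W=\Pr_{u\sim\nu}\big[[u,v]=0\text{ for all }v\in W\big].$$
Thus $p_W$ decreases when $W$ grows. Every $W$ contains an isotropic subspace of at least half its dimension. Therefore
$$p_W\le2^{1-\dim W/(2\Gamma)}\qquad\text{for every subspace }W.\tag{C1}$$

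Put $m=\lceil2\Gamma/c_0\rceil$ and $B=\{v:\alpha_v\ge\epsilon\}$. In Steps 2 and 3 fix a subspace $W$ of dimension $w\ge C_1\Gamma\ell$, where $C_1$ is a large absolute constant.

*Step 2: a random walk on the dual of $W$ spreads out.* Let $\nu_W$ be the law of the functional $[u,\cdot]\in W^*$ for $u\sim\nu$. Its Fourier coefficients are $(\alpha_v)_{v\in W}$. For a subspace $V\subseteq W^*$ with annihilator $V^\circ\subseteq W$ we have $\nu_W(V)=p_{V^\circ}$. By Eq. (C1), every such $V$ satisfies
$$\dim V+c_0m\log\frac1{\nu_W(V)}\ \ge\ \dim V+2\Gamma\Big(\frac{w-\dim V}{2\Gamma}-1\Big)=w-2\Gamma .$$
Lemma S4 then gives
$$\log\frac1{\nu_W^{*m}(0)}\ge\frac{w-2\Gamma}{1.1}-\log(m+1)\ge0.9\,w,$$
provided $C_1$ is large enough. Since the Fourier coefficients are nonnegative, $\nu_W^{*m}$ is largest at $0$. Hence
$$\nu_W^{*m}(\xi)\le2^{-0.9w}\qquad\text{for all }\xi\in W^*.\tag{C2}$$

*Step 3: a random walk on the large Pauli labels does not.* Let $\beta$ be uniform on $B\cap W$, which contains $0$, and put $\hat\beta(\xi)=\mathbb E_{v\sim\beta}(-1)^{\xi(v)}$. Then
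$$\mathbb E_{\xi\sim\nu_W^{*m}}\,\hat\beta(\xi)=\mathbb E_{v\sim\beta}\,\alpha_v^m\ge\epsilon^m .$$
Let $t$ be the largest even integer not exceeding $w/(10m\ell)$. For large $C_1$ we have $t\ge w/(20m\ell)$ and $t\ge2$. Jensen's inequality and Eq. (C2) give
$$2^{-0.1w}\le\epsilon^{mt}\le\mathbb E_{\xi\sim\nu_W^{*m}}\,\hat\beta(\xi)^t\le2^{-0.9w}\sum_{\xi}\hat\beta(\xi)^t=2^{0.1w}\,\beta^{*t}(0).$$
So $\beta^{*t}(0)\ge2^{-0.2w}$. Also $\log(t+1)\le t\le0.1w$. Lemma S4, now applied to $\beta$, yields a subspace $W'\subseteq W$ with
$$\dim W'+c_0t\log\frac{|B\cap W|}{|B\cap W'|}\le0.33\,w .$$
In particular,
$$\dim W'\le w/3,\qquad \log|B\cap W|\le\log|B\cap W'|+7m\ell/c_0 .\tag{C3}$$

*Step 4: iterate.* Start from $W=\mathbb F_2^{2N}$ and apply Eq. (C3) until the dimension is below $C_1\Gamma\ell$. This takes $O(\log(2+N/(\Gamma\ell)))$ rounds, each of which contributes $O(\Gamma\ell)$ to $\log|B|$. The final subspace has at most $2^{C_1\Gamma\ell}$ elements. Hence $\log|B|\le C\Phi(\Gamma\ell)$. ∎

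### 2. Proofs of Corollaries 2 and 3

Write $O=\sum_vc_vP_v$, so that $\sum_vc_v^2\le1$. For Pauli-uncorrelated data, deleting the terms with $\alpha_v<\epsilon$ changes $f_O$ by squared norm $\sum_{\alpha_v<\epsilon}\alpha_vc_v^2\le\epsilon$. Theorem 3 bounds the number of remaining terms, and Eq. (B2) applies with $\phi_v=r_v/\sqrt{\alpha_v}$. Since $\Gamma_{\rm st}\le\Gamma$, the proof of Corollary 1 carries over. This proves Corollary 2.

For Corollary 3, apply Theorem 3 to the single state $\rho$. The number $x=\Gamma_{\rm st}\ell/N$ satisfies $Cx\log(2+1/x)\ge\eta$, so $x\ge\eta'$ for some $\eta'>0$ depending only on $\eta$. Then $\Gamma_{\rm st}>1$, and some isotropic $W$ has $\dim W=\Gamma_{\rm st}\log(2/p_W)$. This gives
$$\dim W\ge\eta'N/\ell,\qquad \log(2/p_W)\le N/\Gamma_{\rm st}\le\ell/\eta' .$$
The most likely syndrome has probability at least $p_W$, and its eigenspace is the required code. ∎

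## Appendix D. Analysis of the examples

### 1. Proof of Proposition 1

If $\mu_1$ is reducible, measure $\Pi$ on every factor. This gives $p=1$ and $b=\Omega(s)$, and Theorem 1 applies.

Otherwise let $T_1$ be the operator of Lemma S1 for $\mu_1$. We first show that its eigenvalue $1$ is simple. If $T_1g=g$ with $g$ non-constant, then $\iint\kappa(\sigma,\sigma')(g(\sigma)-g(\sigma'))^2=0$. Hence a nontrivial level set $S$ of $g$ has $T_11_S=1_S$. The effect constructed for $S$ in Lemma S1(3) then has expectation $1_S(\sigma)$. So does the projector onto its eigenvalue-one space, contradicting irreducibility.

Since $T_1$ has finite rank and a bounded kernel, there are $\lambda<1$ and $B_0<\infty$ such that every mean-zero $g$ satisfies
$$\|T_1^{1/2}g\|_2\le\lambda\|g\|_2,\qquad \|T_1^{1/2}g\|_\infty\le B_0\|g\|_2 .$$
By Hölder's inequality, $(\tau-1)\|T_1^{1/2}g\|_\tau^2\le\|g\|_2^2$ for some fixed $\tau>2$. For a constant $a$ and mean-zero $h$, the smoothness inequality [18] states that
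$$\|a+h\|_\tau^2\le a^2+(\tau-1)\|h\|_\tau^2 .$$
Therefore $\|T_1^{1/2}\|_{2\to\tau}\le1$. By Minkowski's inequality the same bound holds for the product ensemble, whose operator is $T=T_1^{\otimes s}$. By duality, $\langle h,Th\rangle\le\|h\|_{\tau'}^2$, where $1/\tau'=1-1/\tau$.

For a measurement put $h_j=\mathrm{Tr}[M_j\rho]\in[0,1]$ and $q_j=\mathbb E h_j$. Lemma S1(2) gives
$$\|h_j\|_2^2\le q_j^{1/2}\,\|h_j\|_{\tau'}\le q_j^{3/2-1/\tau}.$$
Thus $p\le2^{-b(1/2-1/\tau)}$, and $\Gamma\le(1/2-1/\tau)^{-1}$. The channel $\Lambda$ does not increase $\Gamma$, and Theorem 2 finishes the proof. ∎

### 2. Proof of Proposition 2

Put $\lambda=2^{-1/g}$. The ensemble is Pauli-uncorrelated, and a $Z$-string of weight $j$ has variance $\lambda^j$. Measuring $g$ qubits gives $p=((1+\lambda)/2)^g\ge1/2$, so $\Gamma_{\rm st}\ge g/2$. Bonami's hypercontractive inequality [19], applied to the diagonal of $M_j$, gives
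$$\mathbb E\,\mathrm{Tr}[M_j\rho]^2\le\mathrm{Tr}[M_j\bar\rho]^{2/(1+\lambda)} .$$
Hence $\Gamma\le(1+\lambda)/(1-\lambda)\le4g$.

We next claim that $n_\mu(\epsilon)\ge k/4$ for any Pauli-uncorrelated ensemble with $k$ commuting strings of variance at least $100\epsilon$. Take $O=\mathrm{sign}(\sum_v\omega_vP_v)$, where the sum runs over these strings and the $\omega_v$ are uniform signs. Let $\mathbf c$ be the vector of its $k$ corresponding Pauli coefficients. Then $\|\mathbf c\|\le1$, and Khintchine's inequality in a joint eigenbasis gives
$$\mathbb E\,\omega\cdot\mathbf c=2^{-N}\,\mathbb E\,\mathrm{Tr}\Big|\sum_v\omega_vP_v\Big|\ge\sqrt{k/2}.$$

From a prediction $z$ with $\mathbb E\mathcal L\le\epsilon$, form the vector $(\langle z,r_v\rangle/\alpha_v)_v$ and project it onto the unit ball to get $\hat{\mathbf c}$. Bessel's inequality gives $\mathbb E\|\hat{\mathbf c}-\mathbf c\|^2\le1/100$, so $\mathbb E\,\omega\cdot\hat{\mathbf c}\ge0.6\sqrt k$.

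Given the training states and the learner's randomness, $\hat{\mathbf c}$ takes at most $2^{|\mathcal A|}$ values. The maximal inequality for subgaussian variables yields $\mathbb E\,\omega\cdot\hat{\mathbf c}\le\sqrt{2|\mathcal A|\ln2}$. So $|\mathcal A|\ge k/4$, as claimed.

Apply the claim to the $Z$-strings of weight $j=\lfloor g\ell/2\rfloor$. Their variance is at least $\sqrt\epsilon\ge100\epsilon$, and $6\le j\le N/2$. There are $k\ge(N/j)^j$ of them, so $\log(k/4)\ge c\,\Phi(g\ell)$.

The qubit embedding is the product of the states $\frac12(I+X\cos\pi x_i+Y\sin\pi x_i)$, with $x_i$ uniform on $[-1,1]$. It is Pauli-uncorrelated, and its $X$-strings of weight $j$ have variance $2^{-j}$. The lower bound therefore holds with $g=1$. Its single-qubit ensemble is irreducible, so Proposition 1 and Theorem 2 give the matching upper bound. ∎
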